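\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bm{X}}

\title{Identifying linear causal models including Gaussian noise\\ from a few variables at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many variables must be measured together when a causal model is learned from several small studies.
Methods based on conditional independence may need all the variables in one study, whereas pairs are enough for a Gaussian distribution.
For linear models with non-Gaussian noise, sufficient conditions for merging studies are known.

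We determine the required number exactly for linear acyclic models.
Suppose that each structural equation contains at most $d$ non-Gaussian sources, counting the disturbance and the latent confounders.
Then the marginal distributions of $\lfloor\log_2 d\rfloor+2$ variables determine the non-Gaussian columns of the mixing matrix up to scale.
They also determine the joint distribution, unless the characteristic function of a source vanishes on an interval.
For every $d$, one variable fewer is not enough.
No faithfulness, genericity or moment assumption is used.
Cycles cost at most two more variables for the recovery of the columns, and without latent confounders the number is exactly two for acyclic models and four for cyclic models.
The proof extends the use of Cram\'er's theorem in the ancestor finding of Cai, Gao and Hara \cite{Cai2024}.
\end{abstract}

\section{Introduction}
The variables of a large causal system are rarely recorded on the same units.
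The evidence usually consists of many studies, each of which measures a few variables.
It is therefore important to know how large the studies must be before their combination is as informative as one study of the whole system.

Mayo-Wilson \cite{MW2011,MW2014} called the loss of information in this setting the problem of piecemeal induction.
When inference rests on conditional independence (CI), some causal facts can be learned from the joint distribution but not from any collection of smaller studies.
Distributional assumptions change the answer \cite{MW2019}.
A Gaussian distribution, for example, is determined by its bivariate marginals.

The linear non-Gaussian acyclic model (LiNGAM, \cite{Shimizu2006}) identifies more causal structure than the Gaussian model, and it has been extended to latent confounders \cite{Hoyer2008a}, Gaussian disturbances \cite{Hoyer2008b} and cycles \cite{Lacerda2008}.
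The additional information lies outside the covariance matrix, so the argument for the Gaussian case does not apply.
Huang et al.\ \cite{Huang2020} and Schkoda et al.\ \cite{LOVO} gave conditions under which LiNGAMs on overlapping variable sets can be merged.
To our knowledge, the study size that is necessary and sufficient for these models has remained undetermined.

In this paper, we solve this problem for acyclic models with arbitrary noise distributions and latent confounders.
If at most $d\ge1$ non-Gaussian sources enter each equation, the answer is
\begin{equation}\label{eq:K}
K(d)=\lfloor\log_2 d\rfloor+2 .
\end{equation}
It does not grow with the number of observed variables, the number of edges among them, or the total number of confounders.
Pairs suffice when there are no confounders, triples suffice when each variable has at most two latent parents, and quadruples suffice when each has at most six.
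With one variable fewer than $K(d)$, even the sign of an otherwise identifiable causal effect can be lost.
We also characterize all the collections of studies that suffice, and we show that cycles raise the number by at most two.

Our starting point is an observation of Cai, Gao and Hara \cite{Cai2024}, who studied the computational cost of causal discovery from jointly observed data.
By Cram\'er's theorem, a Gaussian residual certifies that no non-Gaussian source is left in it.
We apply this certificate to small pieces of a marginal distribution.
It allows us to follow one source from study to study, even when all the sources have the same distribution.

Section 2 reviews earlier work.
Section 3 presents the algorithm and the identifiability theorems, and Section 4 gives the matching lower bounds.
Section 5 discusses what remains open.
All proofs are in the Appendix.

\subsection{Terminologies and notations on models}
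Write $[p]=\{1,\ldots,p\}$, and let $v_S$ be the subvector of $v$ indexed by $S\subset[p]$.
A \emph{model} $M$ for $\X=(x_1,\ldots,x_p)^\top$ is a system
\begin{equation}\label{eq:model}
\X=B\X+\Lambda\bm f+\bm\epsilon ,
\end{equation}
where $B$ has zero diagonal, $I-B$ is invertible, and $\Lambda$ has no zero column.
The disturbances $\bm\epsilon$ and the finitely many latent confounders $\bm f$ are together called the \emph{sources} and denoted by $s_1,s_2,\ldots$.
They are mutually independent and have arbitrary distributions.
Constants are regarded as Gaussian.
The model is \emph{acyclic} if $B$ is strictly lower triangular in some order of the variables, called a causal order.

Put $\Gamma=(I,\Lambda)$.
The \emph{mixing matrix} is $A=(I-B)^{-1}\Gamma$, and its columns $a_h$ satisfy $\X=\sum_h a_hs_h$.

\begin{definition}
The \emph{degree} of $M$ is the maximum over $i$ of the number of non-Gaussian sources $s_h$ with $\Gamma_{ih}\ne0$.
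A \emph{direction} of $M$ is a line $\R a_h$ such that $s_h$ is non-Gaussian.
The set of directions is denoted by $D(M)$.
\end{definition}

If each $x_i$ has at most $\ell$ latent parents, the degree is at most $\ell+1$.
The set $D(M)$ is what overcomplete independent component analysis (ICA) identifies from the joint distribution \cite{KLR,Eriksson2004}.
It is the basis of the identifiability results for LiNGAM with confounders and cycles \cite{Hoyer2008a,Saleh2020,Dai2026}.

Objects belonging to a second model $M'$ carry a prime.
We say that $M$ and $M'$ \emph{have the same $k$-marginals} if $\X_S$ and $\X'_S$ have the same distribution whenever $|S|\le k$.
The characteristic function of $z$ is denoted by $\varphi_z$.
Near the origin, $\psi_z=\log\varphi_z$ is the continuous logarithm with $\psi_z(0)=0$.

\section{Related studies}
This section describes the three lines of work on which the paper builds.

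\subsection{Causal discovery from overlapping variable sets}
Tillman et al.\ \cite{Tillman2008} combine the CI relationships found in different data sets and return the graphs consistent with all of them.
Hyttinen et al.\ \cite{Hyttinen2012} treat linear models using experiments and second-order statistics.
Suzuki et al.\ \cite{Suzuki2026} enumerate the graphs consistent with nonlinear additive models fitted to the separate data sets.

Two results on LiNGAM are closest to ours.
Huang et al.\ \cite{Huang2020} use overcomplete ICA and prove that the structure over the union of the variable sets is identifiable under testable conditions.
Schkoda et al.\ \cite{LOVO} consider two marginals of $p-1$ variables from a faithful LiNGAM without confounders.
Under graphical conditions they recover $B$, and they recover the joint distribution when the disturbances have generic finite moments.
These results cover some collections of studies in which a pair is never observed together.
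Corollary \ref{cor:design} shows that a restriction on the model is then unavoidable.

\subsection{LiNGAM with latent confounders}
Under faithfulness, the ancestral relationship between two observed variables is identifiable in the presence of confounders \cite{Hoyer2008a,Saleh2020}.
This does not give the coefficients or the sets of variables that share a confounder.
Schkoda, Robeva and Drton \cite{SRD2024} find a first variable and its latent parents from bivariate cumulants, subtract their contribution from the cumulants, and repeat.
Their guarantees are for generic parameters.
We use a similar subtraction for logarithms of characteristic functions.

Two difficulties arise when ICA is applied to each study separately.
Sources with the same distribution cannot be matched across studies by their distributions.
In addition, different sources merge into one whenever their columns are parallel on the measured variables.

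\subsection{Ancestor finding with Gaussian disturbances}
Hoyer et al.\ \cite{Hoyer2008b} characterized what the joint distribution identifies when some disturbances are Gaussian and there are no confounders.
Cai, Gao and Hara \cite{Cai2024} compute this pattern from the Markov equivalence class in polynomial time.
Their Theorem 3.1 and Corollary 3.2 use Cram\'er's theorem to show that, in a faithful model, the ancestors of a Gaussian variable are Gaussian.
Their algorithm regresses out the ancestors already found and continues until the remaining residuals are Gaussian.

Such a regression needs a variable and its ancestors in the same data set.
We retain the removal scheme and its stopping rule, and carry them out on marginal distributions.
To isolate a source we use a halving argument.
Its counterpart for finitely supported probability distributions is known from the neighborliness of marginal polytopes \cite{Kahle2010} and from population recovery \cite{WY2016}.

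\section{Proposed algorithm and identifiability}\label{sec:main}
This section shows how to recover the directions from small marginals, and then passes from the directions to the joint distribution.

\subsection{Source finding from marginal distributions}
Let $\mathcal H$ be the real vector space of germs at $0$ of continuous functions $\R\to\mathbb C$, modulo polynomials.
For a random variable $z$, let $[z]\in\mathcal H$ be the class of $\psi_z$.
The class is additive over independent summands, and $[z]$ determines $[cz]$ for every $c\in\R$.
Moreover, $[z]=0$ if and only if $z$ is Gaussian (Lemma \ref{lem:positive}).

For $v\in\R^p\setminus\{0\}$, define the random variable $z_v$ by
\[
v\,z_v=\sum_{h:\,a_h\in\R v}a_hs_h .
\]
An empty sum is zero.
By Cram\'er's theorem, $[z_v]\ne0$ if and only if $\R v\in D(M)$.

\begin{definition}
Let $i\in S\subset[p]$, and let $c\in\R^S$ satisfy $c_i=1$.
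The \emph{cell} $C=(i,S,c)$ is the set $\{v\in\R^p: v_S=c\}$.
Its \emph{order} is $|S|$, and its \emph{weight} is
\[
\mu(C)=\sum_{v\in C}[z_v].
\]
For $j\notin S$, a \emph{refinement of $C$ at $j$} is a cell obtained by also fixing the value of $v_j$.
We write $C_i$ for the cell $\{v:v_i=1\}$ of order one.
\end{definition}

A line through the origin meets a cell in at most one point, and only finitely many terms of $\mu(C)$ are nonzero.
The weight describes the sources that merge into the single column $c$ when only $\X_S$ is observed.
The next lemma is a form of the classical uniqueness theorem for linear structures \cite{KLR}.

\begin{lemma}\label{lem:weight}
If $\X_S$ and $\X'_S$ have the same distribution, then $\mu(C)=\mu'(C)$ for every cell $C=(i,S,c)$.
\end{lemma}

Suppose that a set $E\subset D(M)$ of directions has been found, together with the classes $[z_v]$ for $\R v\in E$.
Then we can compute the residual weight
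\[
\mu_E(C)=\mu(C)-\sum_{v\in C,\ \R v\in E}[z_v].
\]
We call $C$ \emph{occupied} if $\mu_E(C)\ne0$.
We say that $C$ \emph{splits at $j$} if at least two of its refinements at $j$ are occupied.

\begin{theorem}\label{thm:cell}
The following statements hold in every model.
\begin{enumerate}
\item[(i)] A cell is occupied if and only if some direction in $D(M)\setminus E$ meets it.
\item[(ii)] If an occupied cell $C=(i,S,c)$ splits at no $j$, then exactly one direction in $D(M)\setminus E$ meets it.
The point of intersection $v$ satisfies $[z_v]=\mu_E(C)$.
For $j\notin S$, the coordinate $v_j$ is the value fixed by the unique occupied refinement at $j$.
\end{enumerate}
\end{theorem}

In (ii), an entire column is read one coordinate at a time, from studies of $|S|+1$ variables.
Acyclicity provides a place to look for such a cell.

\begin{lemma}\label{lem:first}
Let $M$ be acyclic of degree at most $d$, and let $E\subsetneq D(M)$.
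For some $i$, the number of directions in $D(M)\setminus E$ that meet $C_i$ is between $1$ and $d$.
\end{lemma}

\subsection{Algorithm for finding the directions}
Algorithm \ref{alg} searches a binary tree of cells below each $C_i$.
All its choices are made by a fixed rule, so its run depends only on the $k$-marginals.

\begin{algorithm}[ht]
\caption{Finding the directions from $k$-marginals}\label{alg}
\begin{algorithmic}[1]
\Require $k\ge2$ and the distributions of $\X_S$ for $|S|\le k$
\Ensure $D(M)$ with the classes $[z_v]$, or FAIL
\State $E\gets\emptyset$
\While{some $C_i$ is occupied}
  \State $\mathcal Q\gets\{C_i: C_i\text{ is occupied}\}$
  \Repeat
    \If{$\mathcal Q=\emptyset$} \Return FAIL \EndIf
    \State Remove a cell $C$ from $\mathcal Q$
    \If{$C$ has order at most $k-2$ and splits at some $j$}
      \State Choose one such $j$ and add two occupied refinements at $j$ to $\mathcal Q$
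    \EndIf
  \Until{$C$ splits at no $j$}
  \State Read $v$ and $[z_v]$ from $C$, and add $\R v$ to $E$ \Comment{Theorem \ref{thm:cell}}
\EndWhile
\State \Return $E$ with the recorded classes
\end{algorithmic}
\end{algorithm}

As an illustration, take $k=2$ and
\[
x_1=\epsilon_1,\qquad x_2=x_1+\epsilon_2,\qquad x_3=x_2-x_1+\epsilon_3,
\]
where $\epsilon_1,\epsilon_2$ are standard Laplace and $\epsilon_3$ is Gaussian.
This model is unfaithful.
At the start, $C_2$ splits, but $C_1$ does not, and the pairs $(x_1,x_2)$ and $(x_1,x_3)$ give the column $(1,1,0)^\top$.
After its removal, $C_2$ no longer splits and gives $(0,1,1)^\top$.
No cell is then occupied, and the algorithm stops.

\begin{theorem}\label{thm:alg}
For any model $M$, Algorithm \ref{alg} either fails or returns $D(M)$ with the correct classes.
It does not fail if $M$ is acyclic of degree less than $2^{k-1}$.
\end{theorem}

Thus a successful run certifies its own output, and the degree need not be known in advance.
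The classes $[z_v]$ leave a polynomial undetermined in each $\psi_{z_v}$, and they describe $\varphi_{z_v}$ only near the origin.
The main theorem shows that the polynomials have no effect on the joint distribution, and that a mild condition takes care of the behavior away from the origin.

\begin{theorem}\label{thm:main}
Let $M$ be acyclic of degree at most $d$, where $d\ge1$, and let $k\ge K(d)$.
Let $M'$ be any model with the same $k$-marginals, possibly cyclic and of any degree.
Then the following statements hold.
\begin{enumerate}
\item[(i)] $D(M')=D(M)$.
\item[(ii)] $\varphi_{\X'}=\varphi_{\X}$ in a neighborhood of the origin.
\item[(iii)] If no source of $M$ has a characteristic function that vanishes on an interval, then $\X'$ and $\X$ have the same distribution.
\end{enumerate}
\end{theorem}

The condition in (iii) holds for all infinitely divisible laws and for all laws with a moment generating function near zero.
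It cannot simply be dropped.
Let $x_1=\epsilon_1$, $x_2=\epsilon_2$ and $x_3=x_1+x_2+\epsilon_3$, where all three disturbances have characteristic function $\max(1-|u|,0)$.
The $2$-periodic extension of this function from $[-1,1]$ is also a characteristic function.
Using it for $\epsilon_3$ changes the joint distribution and none of the bivariate marginals.

Without confounders, the causal conclusions require no such condition.

\begin{corollary}\label{cor:pairs}
Let $M$ and $M'$ be acyclic models without latent confounders that have the same $2$-marginals.
Then $(I-B')\X$ has independent components.
If all disturbances of $M$ are non-Gaussian, then $B'=B$.
\end{corollary}

In the setting of \cite{Hoyer2008b,Cai2024}, a coefficient matrix that fits all the pairs therefore also fits the joint distribution.

\subsection{Complexity analysis}
We count the marginals that Algorithm \ref{alg} consults, regarding the weights of a consulted marginal as given.
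Let $M$ be acyclic of degree at most $d$, and let $k=K(d)$.
Each non-Gaussian source enters some equation, so the outer loop runs $|D(M)|\le pd$ times.
One pass examines fewer than $p\,2^{k-1}\le2pd$ cells, and each cell requires at most $p$ marginals.
Hence $O(d^2p^3)$ adaptively chosen studies determine $D(M)$.
This bound is polynomial in both $p$ and $d$, whereas $\binom{p}{K(d)}$ is not.

\subsection{Models with cycles}
Lemma \ref{lem:first} fails when $B$ has cycles, since every source may then affect every variable.
Two more variables in each study compensate for this.

\begin{theorem}\label{thm:cyclic}
Let $M$ be any model of degree at most $d$, where $d\ge1$, and let $k\ge K(d)+2$.
For every model $M'$ with the same $k$-marginals, (i) and (ii) of Theorem \ref{thm:main} hold.
If the characteristic functions of the sources of $M$ have no real zeros, then $\X'$ and $\X$ have the same distribution.
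\end{theorem}

\section{Lower bounds}\label{sec:lower}
This section shows that smaller studies do not suffice.
The examples adapt the parity construction for discrete distributions with equal marginals (see \cite{Kahle2010}).
Throughout, the $s_R$ are independent standard Laplace variables indexed by sets $R$.

\subsection{Acyclic models}
Let $k\ge1$, and let $\epsilon_1,\ldots,\epsilon_{k+1}$ be standard Gaussian disturbances.
With $R$ ranging over the subsets of $[k+1]$, consider
\begin{equation}\label{eq:parity}
x_j=\epsilon_j+\sum_{R\ni j,\ |R|\text{ odd}}s_R,
\qquad
x'_j=\epsilon_j+\sum_{R\ni j,\ |R|\text{ even}}s_R,
\qquad j\in[k+1].
\end{equation}
For $k=2$, this compares one confounder of three variables with three confounders of two variables each.

\begin{theorem}\label{thm:lower}
The two models in \eqref{eq:parity} are acyclic of degree $2^{k-1}$ and have the same $k$-marginals.
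They have no direction in common, and their joint distributions differ.
\end{theorem}

For $k=K(d)-1$ we have $2^{k-1}\le d$.
Hence $K(d)$ is optimal for every $d$, even if the analyst knows that the model is acyclic and of degree at most $d$.
More generally, we obtain a characterization of the sufficient collections of studies.

\begin{corollary}\label{cor:design}
Let $p\ge2$ and $d\ge1$, and let $\mathcal S$ be a family of subsets of $[p]$.
The following conditions are equivalent.
\begin{enumerate}
\item[(i)] Any two acyclic models of degree at most $d$ whose marginals agree on every $S\in\mathcal S$ have the same directions.
\item[(ii)] Every set of $\min\{p,K(d)\}$ indices is contained in a member of $\mathcal S$.
\end{enumerate}
\end{corollary}

The ambiguity also reaches the effects between observed variables.
We say that an acyclic model has \emph{no cancellation} if $A_{ih}\ne0$ whenever there is a directed path from the source $s_h$ to $x_i$.
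For $\theta\in\{1,-1\}$, with $R$ now ranging over the subsets of $[k]$, let $M_\theta$ be the model
\begin{equation}\label{eq:sign}
\begin{aligned}
x_j&=\sum_{R\ni j,\ |R|\ge2}s_R+s_{\{j\}},\qquad j\in[k],\\
x_{k+1}&=\theta\sum_{j=1}^kx_j-\theta\sum_{|R|\ge2}\bigl(|R|+(-1)^{|R|}\bigr)s_R-\theta s_\emptyset .
\end{aligned}
\end{equation}
The last term of each equation is its disturbance.
The causal effect of each $x_j$, $j\le k$, on $x_{k+1}$ is $\theta$.

\begin{theorem}\label{thm:sign}
The models $M_1$ and $M_{-1}$ have no cancellation, have degree at most $2^k-k$, and have the same $k$-marginals.
In every acyclic model that has non-Gaussian sources, no cancellation and the same $(k+1)$-marginals as $M_\theta$, the total effect of $x_j$ on $x_{k+1}$ equals $\theta$ for all $j\le k$.
\end{theorem}

Since $K(2^k-k)=k+1$, the sign of these effects becomes identifiable exactly at the threshold \eqref{eq:K}.

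\subsection{Cyclic models}
\begin{theorem}\label{thm:hadamard}
There are two cyclic models on four variables, without latent confounders and with Laplace disturbances, that have the same $3$-marginals and no direction in common.
\end{theorem}

Together with Theorem \ref{thm:cyclic} for $d=1$, this shows that four variables are necessary and sufficient for models with cycles and no confounders.

\section{Conclusion}
We have shown that $\lfloor\log_2d\rfloor+2$ jointly measured variables are necessary and sufficient to recover the directions of every linear acyclic model of degree at most $d$.
Under a mild condition on the characteristic functions, the same studies determine the joint distribution, and hence every causal quantity that is identifiable from it.
The number of Gaussian sources is irrelevant.

Our results concern population distributions, and they assume that all studies sample the same model.
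We have not analyzed the estimation of cell weights from finite samples.
For cyclic models, we determined the required study size exactly only for $d=1$.
For larger $d$ it lies between $K(d)$ and $K(d)+2$, and its exact value is open.

\appendix
\section{Appendix}
\subsection{Some basic facts on characteristic functions and polynomials}
We use two classical theorems, for which see \cite{KLR}.

\begin{theorem}[Cram\'er]
If a finite sum of independent random variables is Gaussian, then every summand is Gaussian.
\end{theorem}

\begin{theorem}[Marcinkiewicz]
If $\varphi_z=e^P$ near the origin for a polynomial $P$, then $z$ is Gaussian.
\end{theorem}

The local statement follows from the usual global one, because a characteristic function that agrees with an entire function near the origin agrees with it on $\R$.

\begin{lemma}\label{lem:positive}
Let $n_1,\ldots,n_m$ be positive integers.
Then $\sum_an_a[z_a]=0$ if and only if all of $z_1,\ldots,z_m$ are Gaussian.
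\end{lemma}
\begin{proof}
Take $n_a$ copies of each $z_a$, all independent, and let $z$ be their sum.
Then $[z]=\sum_an_a[z_a]$.
If this class is zero, $z$ is Gaussian by Marcinkiewicz's theorem, and so is each $z_a$ by Cram\'er's theorem.
The converse is immediate.
\end{proof}

The next lemma is the standard differencing argument behind the Darmois--Skitovich theorem.

\begin{lemma}\label{lem:ridge}
Let $c^0,\ldots,c^n$ be nonzero, pairwise nonparallel vectors, and let $g_0,\ldots,g_n$ be continuous functions.
If $\sum_ag_a(c^a\cdot t)=0$ for $t$ near the origin, then each $g_a$ is a polynomial near $0$.
If the identity holds for all $t$, then each $g_a$ is a polynomial on $\R$.
\end{lemma}
\begin{proof}
For $a\ge1$, choose $h_a$ with $c^a\cdot h_a=0$ and $c^0\cdot h_a=1$.
Taking differences with steps $\delta h_1,\ldots,\delta h_n$ removes $g_1,\ldots,g_n$.
Thus the $n$th difference of $g_0$ with step $\delta$ vanishes on a fixed interval around $0$ for all small $\delta$.
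Smooth mollifications of $g_0$ then have zero $n$th derivative on a slightly smaller interval.
Their limit $g_0$ is a polynomial of degree less than $n$ there, or zero if $n=0$.
In the global case the interval is arbitrary.
The other functions are treated in the same way.
\end{proof}

For $F=t_1\cdots t_k$, the following bound is the known Waring rank of a squarefree monomial \cite{RS2011,CCG2012}.
We need it for a larger class of forms.

\begin{lemma}\label{lem:waring}
Let $F(t)=\sum_{a=1}^n\gamma_a(v^a\cdot t)^r$ be a nonzero form, where $r\ge1$ and $\gamma_a\in\mathbb C$.
If every monomial of $F$ contains at least $k$ distinct variables, then $n\ge2^{k-1}$.
\end{lemma}
\begin{proof}
Choose a variable $t_i$ that occurs in $F$.
Let $J=\{a:v^a_i\ne0\}$, and rescale the terms so that $v^a_i=1$ for $a\in J$.
For a polynomial $g$ in the variables $(u_j)_{j\ne i}$, put $\lambda(g)=\sum_{a\in J}\gamma_ag(v^a)$.
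If $|\alpha|\le r-1$, the coefficient of $t_i^{r-|\alpha|}t^\alpha$ in $F$ is a positive multiple of $\lambda(u^\alpha)$.
At least one of these coefficients is nonzero.

Let $u^\alpha$ be the smallest monomial in the graded lexicographic order with $\lambda(u^\alpha)\ne0$.
Then $|\alpha|\le r-1$, so $t_i^{r-|\alpha|}t^\alpha$ occurs in $F$.
Hence $u^\alpha$ contains at least $k-1$ distinct variables and has at least $2^{k-1}$ monomial divisors.

Let $g$ be a nonzero linear combination of these divisors, with leading term $bu^\beta$.
Every monomial of $u^{\alpha-\beta}g$ other than $u^\alpha$ is smaller than $u^\alpha$.
Therefore $\lambda(u^{\alpha-\beta}g)=b\lambda(u^\alpha)\ne0$, and $g$ cannot vanish at all the points $v^a$, $a\in J$.
The divisors are thus linearly independent as functions on a set of at most $n$ points.
\end{proof}

\subsection{Proofs of Theorems in Section \ref{sec:main}}
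\begin{proof}[Proof of Lemma \ref{lem:weight}]
Near the origin of $\R^S$,
\[
\psi_{\X_S}(t)=\sum_h\psi_{s_h}\bigl((a_h)_S\cdot t\bigr).
\]
Discard the terms with $(a_h)_S=0$, and group the others by the line spanned by $(a_h)_S$.
The vector $(a_h)_S$ is a nonzero multiple of $c$ exactly when $\R a_h$ meets $C$.
Hence the group belonging to $\R c$ sums to $g(c\cdot t)$, where $g=\sum_{v\in C}\psi_{z_v}$ has class $\mu(C)$.
Subtract the corresponding expression for $\X'_S$.
By Lemma \ref{lem:ridge}, $g-g'$ is a polynomial near $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cell}]
We have $\mu_E(C)=\sum_{v\in C,\,\R v\notin E}[z_v]$.
By Lemma \ref{lem:positive}, this is nonzero exactly when one of these $z_v$ is non-Gaussian, which proves (i).
If two directions in $D(M)\setminus E$ met $C$, their points of intersection would differ in a coordinate $j\notin S$.
By (i), $C$ would split at $j$.
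Under the assumption of (ii), the sum therefore has a single nonzero term $[z_v]$, and the occupied refinements are those that contain $v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:first}]
Let $i$ be the first index in a causal order such that a direction in $D(M)\setminus E$ meets $C_i$.
Write any such direction as $\R a_h$ with $s_h$ non-Gaussian.
By the choice of $i$, we have $A_{jh}=0$ for every $j$ before $i$.
Hence
\[
\Gamma_{ih}=A_{ih}-\sum_jB_{ij}A_{jh}=A_{ih}\ne0 .
\]
At most $d$ non-Gaussian sources have this property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The cells in $\mathcal Q$ have order at most $k-1$, so by Lemma \ref{lem:weight} every test uses only $k$-marginals.
By Theorem \ref{thm:cell}(ii) and induction, each completed pass adds a new direction with its correct class.
Every line meets some $C_i$, so by Theorem \ref{thm:cell}(i) the outer loop ends exactly when $E=D(M)$.

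Suppose that $M$ is acyclic of degree $d<2^{k-1}$ and that a pass fails.
Then every cell examined in that pass splits.
Take $i$ from Lemma \ref{lem:first}.
The tree rooted at $C_i$ contains $2^{k-2}$ disjoint cells of order $k-1$, and each of them splits.
Thus $C_i$ contains $2^{k-1}$ disjoint occupied cells.
It is then met by at least $2^{k-1}>d$ directions in $D(M)\setminus E$, a contradiction.
\end{proof}

Before proving Theorem \ref{thm:main}, we remove the polynomial ambiguity.
This step does not require acyclicity.

\begin{lemma}\label{lem:poly}
Let $k\ge2$, and let $M$ be a model of degree less than $2^{k-1}$.
Suppose that $M'$ has the same $k$-marginals and that $[z'_v]=[z_v]$ for all $v\ne0$.
Then $\varphi_{\X'}=\varphi_{\X}$ near the origin.
\end{lemma}
\begin{proof}
The two models have the same directions.
Let $V$ contain one spanning vector for each of them.
Then
\[
\X=\sum_{v\in V}vz_v+\bm Z,\qquad \X'=\sum_{v\in V}vz'_v+\bm Z',
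\]
where $\bm Z,\bm Z'$ are Gaussian vectors and the summands in each expression are independent.
Near $0$, the difference $\psi_{z'_v}-\psi_{z_v}$ is a polynomial $P_v$.
Hence $\psi_{\X'}-\psi_{\X}$ agrees near the origin with the polynomial
\begin{equation}\label{eq:Delta}
\Delta(t)=\sum_{v\in V}P_v(v\cdot t)+Q(t),\qquad Q=\psi_{\bm Z'}-\psi_{\bm Z},\quad \deg Q\le2 .
\end{equation}
Since the $k$-marginals agree, $\Delta$ vanishes on every coordinate subspace of dimension at most $k$.
Each of its monomials therefore contains at least $k+1\ge3$ distinct variables.

Suppose that $\Delta$ has a nonzero homogeneous part $\Delta_r$.
Then $r\ge3$, and so $\Delta_r=\sum_{v\in V}\gamma_v(v\cdot t)^r$ for some constants $\gamma_v$.
The rows of $I-B$ form a basis of $\R^p$.
For one of them, say the $i$th row $y$, the derivative
\[
F=y\cdot\nabla\Delta_r=r\sum_{v\in V}\gamma_v(y\cdot v)(v\cdot t)^{r-1}
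\]
is nonzero.
Every monomial of $F$ contains at least $k$ distinct variables.
Since $y\cdot a_h=\Gamma_{ih}$, fewer than $2^{k-1}$ of the numbers $y\cdot v$, $v\in V$, are nonzero.
This contradicts Lemma \ref{lem:waring}, and hence $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The inequality $k\ge K(d)$ gives $d<2^{k-1}$, so Algorithm \ref{alg} succeeds on $M$.
By Lemma \ref{lem:weight}, it has the same run on $M'$.
By Theorem \ref{thm:alg}, its output is correct for both models.
This proves (i), and also that $[z'_v]=[z_v]$ for all $v\ne0$.
Lemma \ref{lem:poly} now gives (ii).

For (iii), we keep the notation of Lemma \ref{lem:poly} and take for $V$ the vectors recorded by the algorithm.
Each $\varphi_{z_v}$ and each $\varphi_{x_i}$ is a finite product of dilates of characteristic functions of sources of $M$.
Their zero sets are therefore closed and nowhere dense.
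If $v_i\ne0$, then $\varphi_{z'_v}(v_iu)$ is a factor of $\varphi_{x'_i}(u)=\varphi_{x_i}(u)$.
Hence the zero set of $\varphi_{z'_v}$ is also nowhere dense.

Let $U_v$ be the open dense set on which $\varphi_{z_v}\varphi_{z'_v}\ne0$, and define
\[
\sigma_v=e^{-P_v}\varphi_{z'_v}/\varphi_{z_v}\quad\text{on }U_v .
\]
This function is continuous, has no zeros, and equals $1$ near $0$.
Because the polynomial \eqref{eq:Delta} is zero,
\begin{equation}\label{eq:ratio}
\frac{\varphi_{\X'}(t)}{\varphi_{\X}(t)}=\prod_{v\in V}\sigma_v(v\cdot t)
\quad\text{whenever $v\cdot t\in U_v$ for all $v\in V$.}
\end{equation}
We show that $\sigma_v=1$ on $U_v$, by induction along the order in which the vectors were recorded.

Let $v$ be read from the cell $(i,S,c)$, so that $v_S=c$.
No direction recorded later meets this cell.
Thus, if $w^1,\ldots,w^n$ are the later vectors whose restrictions to $S$ are nonzero, no $w^a_S$ is parallel to $c$.
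Restrict \eqref{eq:ratio} to vectors $t$ supported on $S$.
The equality of the marginals and the induction hypothesis give
\[
\sigma_v(c\cdot t)\prod_{a=1}^n\sigma_{w^a}(w^a_S\cdot t)=1
\]
on an open dense subset of $\R^S$.

Choose $h_a\in\R^S$ with $w^a_S\cdot h_a=0$ and $c\cdot h_a=1$, and fix $\delta\in\R$.
Apply the operations $G(t)\mapsto G(t)/G(t-\delta h_a)$ for $a=1,\ldots,n$.
They remove all the factors $\sigma_{w^a}$.
A finite intersection of translates of an open dense set is open and dense, so
\begin{equation}\label{eq:recursion}
\prod_{j=0}^n\sigma_v(u-j\delta)^{(-1)^j\binom nj}=1
\end{equation}
for a dense set of $u\in\R$, with all the arguments in $U_v$.

Suppose that $\sigma_v=1$ on $U_v\cap(-\rho,\rho)$, which is true for some $\rho>0$.
Take $\delta=\rho/(n+1)$.
For $u\in[\rho,\rho+\delta)$ and $1\le j\le n$, we have $u-j\delta\in(0,\rho)$.
By \eqref{eq:recursion} and continuity, $\sigma_v=1$ on $U_v\cap[\rho,\rho+\delta)$.
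Using $-\delta$ gives the same extension on the negative side.
We may thus multiply $\rho$ by $(n+2)/(n+1)$ indefinitely, and $\sigma_v=1$ on $U_v$.

This completes the induction.
By \eqref{eq:ratio}, $\varphi_{\X'}=\varphi_{\X}$ on a dense subset of $\R^p$, and hence everywhere.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pairs}]
Apply Theorem \ref{thm:main} with $d=1$.
By (i), each column $a_h$ with $s_h$ non-Gaussian is parallel to a column of $(I-B')^{-1}$.
Hence $(I-B')\X=\bm N+\bm Z$, where $\bm N$ has independent components and $\bm Z$ is a Gaussian vector independent of $\bm N$.
By (ii), $\psi_{\bm Z}=\psi_{\bm\epsilon'}-\psi_{\bm N}$ near the origin.
The right side is a sum of functions of single coordinates, so $\bm Z$ has diagonal covariance.
This proves the first claim.

If all the disturbances of $M$ are non-Gaussian, then by (i) there is a permutation $\pi$ such that $a'_j$ is parallel to $a_{\pi(j)}$ for all $j$.
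Since $A'_{jj}=1$, we have $A_{j,\pi(j)}\ne0$.
Thus $\pi(j)$ is no later than $j$ in a causal order of $M$, for every $j$, and $\pi$ is the identity.
Both matrices have unit diagonal, so $A'=A$ and $B'=B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cyclic}]
Put $\eta(v)=[z'_v]-[z_v]$.
Whether $\eta(v)$ vanishes depends only on the line $\R v$.
By Lemma \ref{lem:poly}, statements (i) and (ii) follow once we show that $\eta=0$.

For an index $i$, let $W=\{w\in C_i:\eta(w)\ne0\}$, which is a finite set.
Let $W_1$ consist of the $w\in W$ with $\R w\in D(M)$, and let $W_2=W\setminus W_1$.
For $w\in W_2$, we have $\eta(w)=[z'_w]$, and $z'_w$ is non-Gaussian.
Let $\mathcal F\subset\R^W$ be the span of the indicator functions of the cells $(i,S,c)$ of order at most $k$.
It contains every function on $W$ that depends on at most $k-1$ coordinates.
By Lemma \ref{lem:weight},
\begin{equation}\label{eq:balance}
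\sum_{w\in W}g(w)\eta(w)=0\qquad\text{for all }g\in\mathcal F .
\end{equation}

Suppose that $W_1\ne\emptyset$ for some $i$.
Since $I-B$ is invertible, it has a row $y$ for which $P=\{w\in W_1:y\cdot w\ne0\}$ is nonempty.
The entries of $(I-B)A$ are those of $\Gamma$, so $|P|\le d$.
Starting from $P$, repeatedly choose a coordinate that is not constant on the current set, and keep the points that take a least frequent one of its occurring values.
Each step at least halves the set and leaves it nonempty.
We obtain $v\in P$ and $T\subset[p]$, with $|T|\le\lfloor\log_2d\rfloor\le k-4$, such that $w_T\ne v_T$ for every other $w\in P$.

Consider the function
\[
g(w)=\bm 1\{w_T=v_T\}\,(y\cdot w)^2\,\|w-v\|^2 .
\]
After expansion, each term depends on the coordinates in $T$ and on at most three others.
Hence $g\in\mathcal F$.
Moreover, $g$ is nonnegative and vanishes on $W_1$, so $W_+=\{w\in W:g(w)>0\}$ is contained in $W_2$.

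The space $\mathcal F$ is spanned by vectors with entries $0$ and $1$.
Its subspace of functions that vanish outside $W_+$ therefore has a rational basis.
Approximating $g$ in this subspace and clearing denominators, we obtain an element of $\mathcal F$ that takes positive integer values on $W_+$ and vanishes elsewhere.
By \eqref{eq:balance} and Lemma \ref{lem:positive}, $W_+$ is empty.
Thus $v$ is the only $w\in W$ with $w_T=v_T$ and $y\cdot w\ne0$.
Applying \eqref{eq:balance} to $\bm 1\{w_T=v_T\}(y\cdot w)$ gives $\eta(v)=0$, a contradiction.

Hence $W=W_2$ for every $i$.
Now \eqref{eq:balance} with $g=1$ and Lemma \ref{lem:positive} show that $W$ is empty.
Therefore $\eta=0$.

Finally, suppose that the characteristic functions of the sources of $M$ have no real zeros.
Then the $\varphi_{x_i}=\varphi_{x'_i}$ have none, and neither do the characteristic functions of the sources of $M'$.
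All the logarithms are then defined and continuous on the whole space.
Replace $\mathcal H$ by the space of continuous functions on $\R$ modulo polynomials, and use the global part of Lemma \ref{lem:ridge}.
The proofs of Lemmas \ref{lem:weight} and \ref{lem:poly} and the argument above apply unchanged, and they give $\psi_{\X'}=\psi_{\X}$ on $\R^p$.
\end{proof}

\subsection{Proofs of Theorems in Section \ref{sec:lower}}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Both models have $B=0$.
Each $j$ lies in $2^{k-1}$ odd subsets and in $2^{k-1}$ even subsets of $[k+1]$, which gives the degree.

The map $R\mapsto R\mathbin{\triangle}\{j\}$ exchanges odd and even sets and preserves the membership of every index other than $j$.
Since the $s_R$ are independent and identically distributed, the two models have the same marginal on $[k+1]\setminus\{j\}$.

The directions are spanned by the indicator vectors of the odd sets in one model and of the nonempty even sets in the other, so none is shared.
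By Lemma \ref{lem:weight} with $S=[k+1]$, the joint distribution determines the directions.
The joint distributions therefore differ.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:design}]
Condition (ii) implies (i) by Theorem \ref{thm:main}.
Conversely, suppose that a set $S_0$ of size $\min\{p,K(d)\}$ lies in no member of $\mathcal S$.
Put $k=|S_0|-1$, so that $k\ge1$ and $2^{k-1}\le d$.
Place the models \eqref{eq:parity} on $S_0$, and let the remaining variables be independent standard Gaussian in both.
The resulting models agree on every member of $\mathcal S$ and have different directions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
Substitution in \eqref{eq:sign} gives
\[
x_j=\sum_{R\ni j}s_R\quad(j\le k),\qquad x_{k+1}=-\theta\sum_{R\subset[k]}(-1)^{|R|}s_R .
\]
Thus there is no cancellation.
There are $2^k-k-1$ confounders, so the degree is at most $2^k-k$.

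The marginal on $[k]$ does not involve $\theta$.
For $j\le k$, relabeling the sources by $R\mapsto R\mathbin{\triangle}\{j\}$ fixes $x_i$ for all $i\in[k]\setminus\{j\}$ and changes the sign of $x_{k+1}$.
Hence the marginal that omits $x_j$ does not depend on $\theta$ either.

Now let $M'$ be a model as in the second statement.
It has the same joint distribution as $M_\theta$, and hence the same directions.
Fix $j\le k$.
The column $a'_j$ of the disturbance of $x'_j$ has $j$th entry $1$, and its other entries are the total effects of $x'_j$.
Since $M'$ has no cancellation, the support of $a'_j$ is contained in the support of every column of $A'$ with nonzero $j$th entry.
The directions with nonzero $j$th entry have supports $R\cup\{k+1\}$ with $R\ni j$.
Therefore $a'_j$ spans the direction with $R=\{j\}$, and its last entry is $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hadamard}]
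Let $\bm s$ have four independent standard Laplace components, and let
\[
H=\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.
\]
Let $H'$ be $H$ with its last row negated, and put $\X=H\bm s$ and $\X'=H'\bm s$.
The matrix $G=H^{-1}=H^\top/4$ has no zero entries.
Hence $\X$ satisfies \eqref{eq:model} without confounders, with $B=I-\operatorname{diag}(G)^{-1}G$ and $\bm\epsilon=\operatorname{diag}(G)^{-1}\bm s$.
The same construction applies to $\X'$.

The columns of $H$ span the four lines through the sign vectors whose entries have product $1$.
The columns of $H'$ span the four lines through the sign vectors with product $-1$.
So the models have no direction in common.

Negating any one coordinate maps the first set of lines onto the second.
The sources are symmetric and identically distributed, so for each $j$ the vector $\X'$ has the distribution of $\X$ with $x_j$ negated.
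The marginals that omit $x_j$ therefore agree.
\end{proof}

\end{document}
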